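# How Local Can Score Matching Be? An Exact Criterion for Pauli Hamiltonians and Matching Range Bounds for the Transverse-Field Ising Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical score matching learns a Gibbs distribution with a loss that is both exact and strictly local. The operator score matching loss of Shukla, Jayakumar and Lokhov is exact, but for noncommuting models it generally becomes local only after truncation. Here, we show that this is a property of the learning problem itself. For Pauli Hamiltonians with independent couplings, consider all losses that are polynomial in the measured expectation values and in arbitrary $C^1$ functions of prescribed subsets of the couplings. We prove that one of them is exact if and only if every connected component of the anticommutation graph lies inside a single subset. We then quantify the cost of locality on the transverse-field Ising chain with couplings bounded by $\beta$. For every loss of range $r$ that is linear in the state, on at least $9r$ sites, the largest gradient at the true parameters is at least $\frac{\beta}{13}\min\{1,(c\beta/r)^{8r}\}$ times the smallest curvature there. For $\beta\ge1$ and no longitudinal field, truncated operator score matching with Majorana directions attains this bound up to a constant factor in the range.

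## I. INTRODUCTION

Learning a classical Gibbs distribution does not require its partition function. The distribution satisfies exact local identities, such as Callen's identity for the Ising model [1], which fix the couplings near a site whatever the couplings elsewhere may be. Pseudolikelihood [2], score matching [3] and interaction screening [4] turn such identities into losses. Each term involves a few couplings, and the true parameters are an exact minimizer. Normalization-free classical losses are described by the theory of proper local scoring rules [5].

For quantum Gibbs states, polynomial sample complexity was established by Anshu et al. [6]. Efficient algorithms followed at high temperature [7] and at every fixed temperature [8]. Chen, Anshu and Nguyen [9] learn each coupling to accuracy $\varepsilon$ from a neighborhood of radius $O(\beta^4+(\beta+1)\log(1/\varepsilon))$. Most recently, Shukla, Jakakumar and Lokhov [10] introduced operator score matching (OSM), and Dong and Leng [11] independently developed a family of quantum scores that contains it.

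These quantum losses are exact and contain no partition function. However, their terms involve nested commutators of every order, which spread across the system. Reference [10] therefore truncates the commutator series. In numerical tests on small systems, the depth needed grows linearly with the inverse temperature, and the error then falls factorially. This raises two questions. Could a different loss be exact and local at once? If not, could its error fall faster with its range?

The known lower bounds of Refs. [7, 11, 12] count copies of the state, whereas our questions remain even with unlimited data. The closest earlier evidence is of two kinds. The identities $\langle[H,O]\rangle=0$ used by Bairey, Arad and Lindner [13] are exact and local, but leave the scale of $H$ undetermined. Fannes and Werner [14] showed that the classical description of equilibrium through boundary conditions can fail for quantum lattice systems. Neither observation excludes other identities or other losses.

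In this work, we answer the first question for Pauli Hamiltonians with independent couplings, and for losses assembled by sums and products. We show that an exact identity is blind to the temperature of a connected set of anticommuting terms, unless one of its ingredients depends on all their couplings. For the transverse-field Ising model (TFIM) on a connected graph, an exact loss must therefore contain an ingredient that depends on every coupling, as the partition function does.

We answer the second question for the TFIM chain and losses linear in the state, measuring error by the ratio of residual gradient to curvature. The range must grow at least linearly with $\beta$, and the error can fall at most factorially. Without a longitudinal field, truncated OSM with Majorana directions achieves both scalings.

The first proof combines Galois theory with Ax's transcendence theorem [15]. Its counting step is in the spirit of the Hilbert–Ostrowski arguments on functions of fewer variables [16]. The second uses duality for moment problems [17] and a positivity argument familiar from rational approximation of Markov functions [18].

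## II. LEARNING PROBLEM AND LOCAL LOSSES

### A. Problem formulation

Let $h_1,\dots,h_m$ be distinct nonidentity Pauli strings on $n$ qubits, and set

$$
H_\theta=\sum_{i=1}^m\theta_ih_i,\qquad \rho_\theta=\frac{e^{-H_\theta}}{\operatorname{Tr}e^{-H_\theta}} .
$$

The inverse temperature is absorbed into $\theta$. A loss is a real function $\mathcal L(\theta;\rho)$ of trial parameters $\theta$ and a data state $\rho$. Its derivatives are taken in $\theta$ with $\rho$ held fixed.

We call a loss **exact** on an open box $\Theta\subset\mathbb R^m$ if every $\theta^*\in\Theta$ is a strict local minimizer of $\mathcal L(\cdot\,;\rho_{\theta^*})$. Throughout, $c,c_0,C$ denote positive absolute constants.

### B. Operator score matching

For Hermitian direction operators $F_k$, the loss of Ref. [10] is

$$
\mathcal L_{\rm osm}(\theta;\rho)=\sum_k\Big(\langle D_k^\dagger D_k\rangle_\rho-2\operatorname{Re}\langle[F_k,D_k]\rangle_\rho\Big),
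\qquad D_k=F_k-e^{-H_\theta}F_ke^{H_\theta}. \tag{1}
$$

It is shown there that if the $F_k$ generate the full matrix algebra, then $\theta^*$ is the only global minimizer for the data $\rho_{\theta^*}$. The depth-$d$ loss $\mathcal L_d$ keeps the first $d$ nested commutators in the expansion of $D_k$.

### C. Two notions of locality

**Dependence on the couplings.** Let $\mathcal X$ be a collection of subsets of $\{1,\dots,m\}$. A loss is *built from* $\mathcal X$ if

$$
\mathcal L(\theta;\rho)=P\big(\rho,f_1(\theta),\dots,f_p(\theta)\big). \tag{2}
$$

Here $P$ is a polynomial in the entries of $\rho$ and in the $f_l$. Each $f_l$ is a $C^1$ function of the couplings in one member of $\mathcal X$.

This class contains every loss $\sum_{X\in\mathcal X}\operatorname{Tr}[\rho\,S_X(\theta_X)]$ with $C^1$ observables $S_X$. It also allows squared residuals and joint measurements on any fixed number of copies. Neither the support of the observables nor the cost of evaluating the $f_l$ is restricted.

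**Spatial range.** On a chain, consider a loss that is linear in the state,

$$
\mathcal L(\theta;\rho)=\operatorname{Tr}[\rho\,S(\theta)],
$$

with $S$ Hermitian and $C^2$. It has *range* $r$ if for each $i$ there is an interval $I_i$ of at most $r$ sites, containing the support of $h_i$, with two properties. The operator $\partial_iS(\theta)$ acts only on $I_i$, and it depends only on the couplings of terms supported in $I_i$.

For nearest-neighbor terms and single-site directions, $\mathcal L_d$ has range $O(d)$. This remains true if the Taylor polynomial is replaced by any other polynomial of degree $d$.

**Residual gradient and curvature.** On the box $\Theta_\beta=[-\beta,\beta]^m$, define

$$
\epsilon=\max_{\theta\in\Theta_\beta}\|\nabla\mathcal L(\theta;\rho_\theta)\|_\infty,
\qquad
\mu=\min_{\theta\in\Theta_\beta}\lambda_{\min}\big(\nabla^2\mathcal L(\theta;\rho_\theta)\big). \tag{3}
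$$

For the untruncated loss (1), $\epsilon=0$, and the Hessian is twice the Gram matrix that controls the Polyak–Łojasiewicz constant in Ref. [10].

When $\mu>0$, we call $\epsilon/\mu$ the *bias ratio*. It is unchanged by rescaling the loss, and it bounds the root-mean-square size of a Newton step taken from the true parameters.

## III. RESULTS

### A. Single-Qubit Case

The obstruction can already be seen for $H=aZ+bX$. With $\omega=\sqrt{a^2+b^2}$,

$$
\langle Z\rangle=-\frac a\omega\tanh\omega,\qquad \langle X\rangle=-\frac b\omega\tanh\omega .
$$

The identity $b\langle Z\rangle-a\langle X\rangle=0$ is built from functions of one coupling each, but it holds at every temperature. The temperature enters only through $e^{\omega}$.

For two commuting terms, the Boltzmann factors $e^{\pm a\pm b}$ split into functions of one coupling each. Here $e^\omega$ does not split, because $\partial_a\partial_b\omega\ne0$. We next show that no finite combination of sums and products gets around this, and that every connected model behaves in the same way.

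### B. General Pauli Hamiltonians

The *anticommutation graph*, also called the frustration graph [19], joins $i$ and $j$ when $h_ih_j=-h_jh_i$.

**Theorem 1 (Exact losses).** *Let $\Theta$ be any nonempty open box. There is a loss built from $\mathcal X$ that is exact on $\Theta$ if and only if every connected component of the anticommutation graph is contained in a member of $\mathcal X$. When such a loss exists, $\mathcal L_{\rm osm}$ with single-qubit directions $X_v,Z_v$ is one.*

Necessity comes from a statement about thermal identities. For a component $K$, let $\theta(t)$ denote $\theta$ with the couplings in $K$ multiplied by $t$.

**Proposition 1 (Identities are blind to temperature).** *Let $K$ be a component with $|K|\ge2$. Let $g_1,\dots,g_p:\Theta\to\mathbb C$ be continuous, each independent of at least one coupling in $K$. If a polynomial $P$ satisfies $P(\rho_\theta,g(\theta))=0$ for all $\theta\in\Theta$, then*

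$$
P\big(\rho_{\theta(t)},g(\theta)\big)=0\qquad\text{for all }\theta\in\Theta\text{ and }t\in\mathbb R .
$$

The proposition is proved in Appendix A.

*Proof of Theorem 1.* Terms in different components commute, so $e^{\pm H_\theta}=\prod_Ke^{\pm H_K}$, where $H_K=\sum_{i\in K}\theta_ih_i$. The loss (1) is therefore a polynomial in $\rho$ and the entries of the matrices $e^{\pm H_K}$. This proves sufficiency.

Now suppose that a component $K$ lies in no member of $\mathcal X$, and that the loss (2) is exact. If $|K|=1$, the loss does not depend on that coupling, which is impossible.

If $|K|\ge2$, each $\partial_i\mathcal L(\theta;\rho)$ is a polynomial in $\rho$, the $f_l$ and the $\partial_if_l$. It vanishes at $\rho=\rho_\theta$, so Proposition 1 applies. Taking $\theta=\theta^*(s)$ and $t=1/s$ gives

$$
\nabla\mathcal L\big(\theta^*(s);\rho_{\theta^*}\big)=0\qquad\text{for all }s\text{ near }1 .
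$$

The loss is thus constant on a segment through $\theta^*$, which contradicts exactness. ∎

**Commuting models.** Every component is a single term, so functions of one coupling suffice. This is the situation for classical Ising models and stabilizer Hamiltonians.

**The TFIM.** On a connected graph with at least two sites, the terms $X_v$ and $Z_uZ_v$ form one component, with or without the longitudinal terms $Z_v$. No exact loss can then be built from pieces that each omit a coupling, even if each omits only one. This holds on arbitrarily small boxes and at arbitrarily high temperature.

### C. 1D TFIM

Since locality costs exactness, we ask how small the error can be made. Consider the non-uniform chain

$$
H_\theta=-\sum_{j=1}^n\theta_{2j-1}X_j-\sum_{j=1}^{n-1}\theta_{2j}Z_jZ_{j+1},\qquad\theta\in\Theta_\beta . \tag{4}
$$

**Theorem 2 (Lower bound).** *Let $\beta>0$ and $n\ge9r$. Every loss for the model (4) that is linear in the state and has range $r$ satisfies*

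$$
\epsilon\ \ge\ \frac{\mu\beta}{13}\,\min\Big\{1,\Big(\frac{c\beta}{r}\Big)^{8r}\Big\}. \tag{5}
$$

The proof is in Appendix B. We show that the first-order effect of cooling a block of $r$ sites can be reproduced by changing only couplings outside the block. A gradient component of range $r$ cannot tell the two changes apart. It must stay below $\epsilon$ under the second, so it can barely respond to the first.

The bound also holds for any larger model that contains (4), including the chain with longitudinal fields studied in Ref. [10]. Indeed, setting the extra couplings to zero cannot increase $\epsilon$ or decrease $\mu$.

**Position of stationary points.** Suppose that, for all data $\rho_{\theta^*}$, the gradient is $L$-Lipschitz on $\Theta_\beta$ in the sup norm. For a $\theta^*$ attaining $\epsilon$, every stationary point is at distance at least $\epsilon/L$ from $\theta^*$. By (5), this distance is at least

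$$
\frac{\mu}{L}\cdot\frac{\beta}{13}\min\{1,(c\beta/r)^{8r}\}.
$$

This holds although the loss is optimized jointly over all couplings, using exact data from the whole chain.

**Attaining the bound.** Reference [10] proposes Majorana operators as directions for fermionic models. We use the Jordan–Wigner Majoranas of the chain (4). These are nonlocal strings, but they enter the loss only through nearby pairs.

**Theorem 3 (Upper bound).** *Let $\beta\ge1$ and $d\ge C\beta$. For the model (4) with any $n$, the loss $\mathcal L_d$ with Majorana directions has range $2d+1$, curvature $\mu>0$, and*

$$
\epsilon/\mu\le\beta\,(C\beta/d)^d .
$$

The proof is in Appendix C. Together, the two theorems determine the optimal range.

**Corollary 1.** *Let $\beta\ge1$ and $0<\delta\le1/26$. Let $r^*$ be the least range at which the model (4) has, for every $n$, a loss linear in the state with $\mu>0$ and bias ratio at most $\delta\beta$. Then*

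$$
r^*=\Theta\!\left(\beta+\frac{\log(1/\delta)}{\log\!\big(e+\beta^{-1}\log(1/\delta)\big)}\right).
$$

*Proof.* Theorem 2 forces $r>c\beta$ and $8r\log(r/c\beta)\ge\log(1/13\delta)$. The last quantity is at least a constant times $\log(1/\delta)$. By Theorem 3, it suffices that $d\ge C\beta$ and $d\log(d/C\beta)\ge\log(1/\delta)$. Both conditions give the stated order, because the solution $u\ge1$ of $u\log u=y$ is $\Theta(1+y/\log(e+y))$. ∎

## IV. DISCUSSION

We have shown that the nonlocality of operator score matching cannot be removed. Within the class (2), OSM is exact with the smallest sets of couplings that any exact loss can use. On the chain (4), its truncation with Majorana directions reaches a given bias ratio with the optimal range, up to a constant factor. In particular, on this chain no other polynomial or operator ordering can make the depth sublinear in $\beta$ at small fixed $\delta$.

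Theorem 1 needs an independent coupling for each Pauli string, so it does not cover models with tied parameters. It concerns sums and products of local ingredients, and not their nesting inside further transcendental functions. It also leaves room for exact local *inequalities*, such as the energy–entropy balance constraints of Ref. [20].

Three quantitative questions remain. The exponents in Theorems 2 and 3 are $8r$ and about $r/2$, and we have not found the sharp constant. Our bound on the position of stationary points carries the factor $\mu/L$. Finally, the upper bound uses the free-fermion structure of (4), so for interacting models we have only the lower bound.

## Appendix A: Exact identities are blind to temperature

This appendix proves Proposition 1. We fix the couplings outside $K$ and relabel $K=\{1,\dots,m\}$, with $m\ge2$. From now on, $\theta$ and $H_\theta$ refer only to this component. The state is $Be^{-H_\theta}/\operatorname{Tr}(Be^{-H_\theta})$, where $B$ is a fixed positive definite matrix.

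### 1. Eigenvalues as algebraic functions

Let $\mathbb K=\mathbb C(\theta_1,\dots,\theta_m)$, with algebraic closure $\overline{\mathbb K}$. Each derivation $\partial_a$ extends uniquely to $\overline{\mathbb K}$, and so commutes with every automorphism over $\mathbb K$.

Let $\lambda_1,\dots,\lambda_N\in\overline{\mathbb K}$ be the roots of $\det(z-H_\theta)$, and let $\Lambda$ be their span over $\mathbb Q$. Every automorphism over $\mathbb K$ preserves $\Lambda$.

Outside a proper algebraic subset of $\mathbb R^m$, the number of distinct eigenvalues of $H_\theta$ is maximal. Call an open box $U$ *regular* if it avoids this subset. On a regular box, the eigenvalues are real analytic. The analytic functions on $U$ that are algebraic over $\mathbb K$ form an integral domain, which we embed in $\overline{\mathbb K}$. The embedding respects derivatives, and it lets us view elements of $\Lambda$ as functions on $U$.

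Let $\omega=\sum_sc_s\lambda_s\in\Lambda$. Its minimal polynomial $\chi(z;\theta)$ over $\mathbb K$ divides

$$
\prod_{\pi\in S_N}\Big(z-\sum_sc_s\lambda_{\pi(s)}\Big).
$$

This product is a homogeneous polynomial in $(z,\theta)$, monic in $z$. By Gauss's lemma, $\chi$ divides it in $\mathbb C[z,\theta]$, so $\chi$ is also a homogeneous polynomial. Two facts follow.

- The sum $\ell(\theta)$ of the conjugates of $\omega$ is a linear form, and the sum $q(\theta)$ of their squares is a quadratic form.
- For real $\theta$, every root of $\chi(\cdot\,;\theta)$ is a combination of the eigenvalues of $H_\theta$ with the coefficients $c_s$ in some order. These roots are real, so $q$ is positive semidefinite.

### 2. Dependence on every coupling

Let $e_a$ be the $a$th coordinate vector.

**Lemma 1.** *For every $\omega\in\Lambda$ we have $\ell=0$. If $\partial_a\omega=0$ for some $a$, then $\omega=0$.*

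*Proof.* Suppose that $h_i$ and $h_j$ anticommute. On the unit circle in the $(\theta_i,\theta_j)$ plane, $H_\theta^2=1$, so all eigenvalues are $\pm1$. Thus $\ell$ and $q$ take finitely many values on the circle, and by continuity they are constant there.

Since $\ell$ is odd, $\ell(e_i)=0$. Every vertex has a neighbor, so $\ell=0$. We also obtain $q(e_i)=q(e_j)$, so by connectedness all diagonal entries of $q$ are equal.

If $\partial_a\omega=0$, the same holds for its conjugates, so $q$ does not depend on $\theta_a$. Then $q(e_a)=0$, and the whole diagonal vanishes. A positive semidefinite form with zero diagonal is zero. Hence all roots of $\chi$ vanish for real $\theta$, and $\omega=0$. ∎

Let $\mathbb F_a\subset\overline{\mathbb K}$ be the algebraic closure of $\mathbb C(\theta_b:b\ne a)$, and put $\mathbb K_a=\mathbb F_a(\theta_a)$. Every automorphism over $\mathbb K$ preserves $\mathbb K_a$.

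**Lemma 2.** *For every $a$, $\Lambda\cap\mathbb K_a=\{0\}$.*

*Proof.* An element $\omega$ of the intersection is integral over $\mathbb F_a[\theta_a]$, so it lies in that ring. Its degree in $\theta_a$ is at most one. Otherwise, since $\chi$ is homogeneous and monic, the top term in $\chi(\omega;\theta)=0$ could not cancel.

Write $\omega=\alpha\theta_a+\omega_0$ with $\alpha,\omega_0\in\mathbb F_a$. The coefficient of $\theta_a^{\deg\chi}$ in $\chi(\omega;\theta)$ is $\chi(\alpha;e_a)$. It vanishes, so $\alpha\in\mathbb C$.

For any automorphism $\sigma$ over $\mathbb K$, we now have $\partial_a(\sigma\omega-\omega)=\sigma\alpha-\alpha=0$. Lemma 1 gives $\sigma\omega=\omega$. Thus $\omega$ is its only conjugate, and $\omega=\ell=0$. ∎

### 3. Joint dependence on all couplings

**Lemma 3.** *If $\omega\in\Lambda$ and $\partial_1\partial_2\cdots\partial_m\omega=0$ on a regular box $U$, then $\omega=0$.*

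*Proof.* Fix a base point in $U$. For $A\subseteq\{1,\dots,m\}$, let $\theta^A$ be $\theta$ with the coordinates in $A$ replaced by those of the base point. Integrating the hypothesis gives

$$
\sum_A(-1)^{|A|}\,\omega(\theta^A)=0 .
$$

A term with $a\in A$ lies in $\mathbb F_a$. We can therefore write $\omega=\psi_1+\dots+\psi_m$ with $\psi_a\in\mathbb K_a$.

Choose a finite Galois extension $\mathbb L$ of $\mathbb K$ that contains $\Lambda$ and all the $\psi_a$. Let $E_a$ be the average over the subgroup $\operatorname{Gal}(\mathbb L/\mathbb L\cap\mathbb K_a)$. These subgroups are normal, so the operators $E_a$ commute with one another.

We have $E_a\psi_a=\psi_a$. On the other hand, $E_a\omega\in\Lambda\cap\mathbb K_a$, which is zero by Lemma 2. Hence

$$
\omega=\prod_a(1-E_a)\,\omega=\sum_b\prod_a(1-E_a)\,\psi_b=0 .\qquad∎
$$

### 4. Counting transcendence degrees

We use the following consequence of Ax's theorem [15]. Let $u_1,\dots,u_M$ be analytic functions on a box, such that no nontrivial rational linear combination of them is constant. Then $\mathbb C(u_1,\dots,u_M,e^{u_1},\dots,e^{u_M})$ has transcendence degree at least $M$ over $\mathbb C$.

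*Proof of Proposition 1.* Suppose that $P(\rho_{t\theta},g(\theta))\ne0$ for some $t$ and $\theta$. By continuity, it is nonzero for this $t$ throughout a regular box $U=U_1\times\dots\times U_m$.

**One relation at each point.** The additive group generated by the eigenvalue functions on $U$ is free of finite rank. Let $\omega_1,\dots,\omega_k$ be a basis. Write the distinct eigenvalues as $\sum_bn_{sb}\omega_b$ with $n_{sb}\in\mathbb Z$, and let $\Pi_s(\theta)$ be their spectral projections. Define

$$
W_\theta(y)=B\sum_s\Pi_s(\theta)\prod_{b=1}^ky_b^{\,n_{sb}},
\qquad
Q_\theta(y)=\big(\operatorname{Tr}W_\theta(y)\big)^{\deg P}\,
P\Big(\frac{W_\theta(y)}{\operatorname{Tr}W_\theta(y)},\,g(\theta)\Big).
$$

Then $Q_\theta$ is a Laurent polynomial in $y$. It is nonzero at $y_b=e^{-t\omega_b(\theta)}$ and zero at $y_b=e^{-\omega_b(\theta)}$. It is therefore a nontrivial algebraic relation among the $k$ numbers $e^{-\omega_b(\theta)}$.

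The coefficients of $Q_\theta$ are algebraic over the field generated over $\mathbb Q$ by the coordinates of $\theta$, the values $g_l(\theta)$, the entries of $B$ and the coefficients of $P$.

**Lower bound on a grid.** Take variables $x_{a,j}\in U_a$, for $1\le a\le m$ and $1\le j\le R$. They define $R^m$ grid points

$$
\theta^{\mathbf j}=(x_{1,j_1},\dots,x_{m,j_m}).
$$

Consider the $kR^m$ functions $x\mapsto\omega_b(\theta^{\mathbf j})$, and suppose that a rational combination of them is constant. The derivative $\partial_{x_{1,j_1}}\cdots\partial_{x_{m,j_m}}$ removes every grid point except $\mathbf j$. By Lemma 3, the coefficients at $\mathbf j$ vanish. This holds for every $\mathbf j$, so Ax's theorem applies.

These functions are algebraic over $\mathbb C(x)$, which has transcendence degree $mR$. Hence at least $kR^m-mR$ of the functions $e^{-\omega_b(\theta^{\mathbf j})}$ are algebraically independent.

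A nonzero analytic function vanishes only on a null set, and there are countably many polynomials over $\mathbb Q$. We can therefore fix a real $x$ such that

$$
\operatorname{trdeg}_{\mathbb Q}\,\mathbb Q\big(e^{-\omega_b(\theta^{\mathbf j})}:b,\mathbf j\big)\ \ge\ kR^m-mR. \tag{A1}
$$

**Upper bound on the same grid.** Each $g_l$ omits a coordinate, so it takes at most $R^{m-1}$ values on the grid. Let $\mathbb F$ be the field generated over $\mathbb Q$ by these values, the $x_{a,j}$, the entries of $B$ and the coefficients of $P$. Its transcendence degree is at most $pR^{m-1}+mR+N_0$, where $N_0$ does not depend on $R$.

By the relation $Q_{\theta^{\mathbf j}}$, the $k$ exponentials at one grid point add at most $k-1$ to the transcendence degree over $\mathbb F$. The left side of (A1) is therefore at most

$$
(k-1)R^m+pR^{m-1}+mR+N_0 .
$$

It follows that $R^m\le pR^{m-1}+2mR+N_0$. Since $m\ge2$, this fails for large $R$. ∎

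## Appendix B: Lower bound on the range

This appendix proves Theorem 2.

### 1. Chains and spectral measures

Define the Majorana operators

$$
\gamma_{2j-1}=X_1\cdots X_{j-1}Z_j,\qquad\gamma_{2j}=X_1\cdots X_{j-1}Y_j .
$$

The Hamiltonian (4) becomes $H_\theta=-\mathrm i\sum_k\theta_k\gamma_k\gamma_{k+1}$. Let $T_\theta$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\theta_k$. Put $A_\theta=UT_\theta U^\dagger$, where $U=\operatorname{diag}(\mathrm i^k)$. Writing $\gamma(u)=\sum_ku_k\gamma_k$, the free-fermion solution [21] gives

$$
[H_\theta,\gamma(u)]=2\gamma(A_\theta u),\qquad
\langle\gamma_k\gamma_l\rangle_{\rho_\theta}=(1+\tanh A_\theta)_{kl}. \tag{B1}
$$

Operators on the first $r$ sites are spanned by monomials in $\gamma_1,\dots,\gamma_{2r}$. By Wick's theorem, the expectation of such an operator is a fixed polynomial of degree at most $r$ in the leading $2r\times2r$ block of $\tanh T_\theta$.

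We also use the standard correspondence between tridiagonal matrices and orthogonal polynomials [22]. For a chain of $k$ sites with positive couplings, the spectral measure $\nu$ of $T_\theta$ at the first basis vector is a symmetric probability measure with $2k$ atoms. Every such measure arises from exactly one such chain. The correspondence has three further properties.

- If $\nu$ is supported in $[-\beta,\beta]$, then all couplings are at most $\|T_\theta\|\le\beta$.
- The moments of $\nu$ up to degree $4r-2$ determine, and are determined by, $\theta_1,\dots,\theta_{2r-1}$. They also determine the orthonormal polynomials $p_0,\dots,p_{2r-1}$.
- The polynomial $p_j$ has the parity of $j$ and leading coefficient $(\theta_1\cdots\theta_j)^{-1}$. Its zeros lie in the convex hull of the support of $\nu$.

In these terms, the leading block of $\tanh T_\theta$ is

$$
G[\nu]_{jl}=\int p_j(x)\,p_l(x)\tanh x\,d\nu(x),\qquad0\le j,l<2r. \tag{B2}
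$$

Once the moments up to degree $4r-2$ are fixed, this is linear in $\nu$.

**Reference chains.** For $b\in[\beta/6,\beta/3]$, consider the couplings $(2b,b,2b,\dots,b,2b)$. Let $\nu_0$ and $\nu_1$ be the spectral measures of this chain on $r$ and on $4r$ sites. They have the same moments up to degree $4r-2$.

The positive eigenvalues of $T$ are the singular values of a bidiagonal matrix with diagonal $2b$ and off-diagonal $b$. They lie in $[b,3b]$, so both measures are supported in $\beta/6\le|x|\le\beta$.

### 2. A lower bound for approximating tanh

Let $\|v\|$ denote the maximum of $|v|$ on $[-\beta,\beta]$.

**Lemma 4.** *Let $v$ be a real even polynomial of degree at most $4r-4$, and let $q$ be a real polynomial of degree at most $4r-2$. Then*

$$
\int\big|x\,v(x)\tanh x+q(x)\big|\,d\nu_1\ \ge\ \kappa\,\|v\|,
\qquad\kappa=\Big(\frac{c_0\beta}{\beta+r}\Big)^{8r}.
$$

*Proof.* Put $f=xv\tanh x+q$ and $N=8r-4$. The measure $\nu_1$ has $8r$ atoms, so it has an orthonormal polynomial $p_N$. All couplings are at least $\beta/6$, and $N$ is divisible by four. Hence

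$$
\|p_N\|\le6^N,\qquad0<p_N(\mathrm i\tau)\le(6/\beta)^N(\beta^2+\tau^2)^{N/2}\quad\text{for }\tau>0 .
$$

The quotient $(p_N(x)-p_N(\mathrm i\tau))/(x^2+\tau^2)$ is a polynomial of degree $N-2$, so it is orthogonal to $p_N$. Therefore

$$
\int\frac{p_N\,d\nu_1}{x^2+\tau^2}
=\frac1{p_N(\mathrm i\tau)}\int\frac{p_N^2\,d\nu_1}{x^2+\tau^2}
\ge\frac{(\beta/6)^N}{(\beta^2+\tau^2)^{N/2+1}}. \tag{B3}
$$

We test $f$ against $vp_N$, using the expansion

$$
\tanh x=\sum_{j\ge1}\frac{2x}{x^2+\tau_j^2},\qquad\tau_j=\pi\big(j-\tfrac12\big).
$$

The polynomial $vq$ has degree below $N$. So does the polynomial part of $x^2v^2/(x^2+\tau_j^2)$. Only the pole terms survive:

$$
\int f\,v\,p_N\,d\nu_1=-\sum_j2\tau_j^2\,v(\mathrm i\tau_j)^2\int\frac{p_N\,d\nu_1}{x^2+\tau_j^2}.
$$

Each $v(\mathrm i\tau_j)$ is real, so all terms have the same sign. By (B3), every $j$ with $\tau_j\ge\beta$ satisfies

$$
\|v\|\int|f|\,d\nu_1\ \ge\ v(\mathrm i\tau_j)^2\left(\frac{\beta}{36\sqrt{\beta^2+\tau_j^2}}\right)^{N}. \tag{B4}
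$$

It remains to find a pole at which $v$ is not small. Let $w=\beta+r$ and $s=\lceil w/r\rceil$. Consider the $2r-1$ indices $j=s(2r+i)$, with $1\le i\le2r-1$. For these, $2\pi w\le\tau_j\le8\pi w$. The nodes $y_i=-\tau_j^2$ satisfy

$$
|y_i-y_{i'}|\ge\frac{4\pi^2w^2}{r}\,|i-i'|,\qquad|y-y_i|\le65\pi^2w^2\quad\text{for }0\le y\le\beta^2 .
$$

As a polynomial in $y=x^2$, $v$ has degree at most $2r-2$. Lagrange interpolation at these nodes gives

$$
\|v\|\le\frac{(65r/2)^{2r-2}}{(2r-2)!}\max_j|v(\mathrm i\tau_j)|\le e^{33r}\max_j|v(\mathrm i\tau_j)|,
$$

where the maximum is over the chosen indices. Insert the maximizing index into (B4), and use $\sqrt{\beta^2+\tau_j^2}\le26w$. This gives

$$
\int|f|\,d\nu_1\ge e^{-66r}\Big(\frac{\beta}{936\,w}\Big)^N\|v\|,
$$

which proves the lemma. ∎

### 3. Response of a local gradient to temperature

Choose a block of $r$ consecutive sites, with at least $4r$ sites on each side. Let $a$ be the coupling vector equal to $(2,1,2,\dots,1,2)$ on the terms inside the block, and zero elsewhere.

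**Lemma 5.** *Let $b\in[\beta/6,\beta/3]$, let $h_i$ be a term inside the block, and put $O=\partial_iS(ba)$. Then*

$$
\left|\frac{d}{dt}\operatorname{Tr}[\rho_{tba}\,O]\Big|_{t=1}\right|\ \le\ \frac{12\,r\,6^r\,e^{-\beta/6}}{\kappa}\;\epsilon .
$$

*Proof.* The interval $I_i$ has at most $r$ sites, so it cannot extend beyond both ends of the block. The pattern $a$ is symmetric under reflection of the block. We may therefore assume that $I_i$ does not extend beyond the right end.

Consider chains whose couplings vanish to the left of the block. The sites there are decoupled and maximally mixed. Starting the Jordan–Wigner transformation at the block, we get

$$
\operatorname{Tr}[\rho\,O]=\Phi(G),
$$

where $\Phi$ is a fixed polynomial of degree at most $r$, and $G$ is the leading $2r\times2r$ block of $\tanh T$.

Let $\nu$ be a symmetric probability measure on $[-\beta,\beta]\setminus\{0\}$, with between $2r$ and $10r$ atoms, and with the moments of $\nu_0$ up to degree $4r-2$. It defines a chain of at most $5r$ sites. Place this chain starting at the block, and set all remaining couplings to zero.

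The resulting $\theta'\in\Theta_\beta$ agrees with $ba$ on $I_i$, so $\partial_iS(\theta')=O$. By the definition of $\epsilon$,

$$
|\Phi(G[\nu])|=|\partial_i\mathcal L(\theta';\rho_{\theta'})|\le\epsilon. \tag{B5}
$$

**Imitating a change of temperature.** For $\eta\in[0,1]$, define

$$
\nu_\eta=(1-\eta)\nu_0+\eta\nu_1,\qquad G_\eta=G[\nu_\eta],\qquad
(\dot G_\eta)_{jl}=\int p_jp_l\,x\operatorname{sech}^2x\,d\nu_\eta .
$$

Both matrices are affine in $\eta$. Hence

$$
\psi(\eta)=\frac{d}{ds}\Phi(G_\eta+s\dot G_\eta)\Big|_{s=0}
$$

is a polynomial in $\eta$ of degree at most $r$. Since $\frac{d}{dt}\tanh(tT)|_{t=1}=T\operatorname{sech}^2T$, the derivative in the lemma is $\psi(0)$.

Fix $\eta\in[1/2,1]$. On the subspace of $L^1(\nu_1)$ formed by the functions in Lemma 4, consider the linear functional

$$
xv\tanh x+q\ \longmapsto\ \int x^2\,v\operatorname{sech}^2x\,d\nu_\eta .
$$

On the support of $\nu_\eta$, we have $x^2\operatorname{sech}^2x\le3e^{-|x|}\le3e^{-\beta/6}$. By Lemma 4, the functional is well defined and has norm at most $3e^{-\beta/6}/\kappa$.

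By the Hahn–Banach theorem, it is given by integration against $\phi\,d\nu_1$, for a real function $\phi$ with $|\phi|\le3e^{-\beta/6}/\kappa$. The subspace and the functional are invariant under $x\mapsto-x$, so we may take $\phi$ even.

Let $|s|\le s_0:=\kappa e^{\beta/6}/12$. The measure $\nu_\eta+s\phi\,\nu_1$ is symmetric, is at least $\nu_1/4$, and has at most $10r$ atoms. Taking $v=0$ in the functional shows that it has the moments of $\nu_0$ up to degree $4r-2$.

For odd $j+l$, the product $p_jp_l$ has the form $xv$ with $v$ as in Lemma 4. For even $j+l$, the entries of both $G$ and $\dot G_\eta$ vanish by symmetry. Therefore

$$
G[\nu_\eta+s\phi\,\nu_1]=G_\eta+s\dot G_\eta .
$$

By (B5), $|\Phi(G_\eta+s\dot G_\eta)|\le\epsilon$ for all $|s|\le s_0$.

**Extrapolating to the isolated block.** Bernstein's inequality for polynomials of degree at most $r$ gives $|\psi(\eta)|\le r\epsilon/s_0$ for $\eta\in[1/2,1]$.

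A polynomial of degree at most $r$ that is bounded by one on $[1/2,1]$ is bounded at $0$ by the value at $3$ of the $r$th Chebyshev polynomial. That value is at most $6^r$. Thus $|\psi(0)|\le6^rr\epsilon/s_0$, as claimed. ∎

### 4. Proof of Theorem 2

There is nothing to prove unless $\mu>0$. Define

$$
g(s,t)=\frac1{\|a\|_1}\sum_ia_i\,\partial_i\mathcal L(sa;\rho_{ta}).
$$

For $t\in[\beta/6,\beta/3]$, the definitions (3) give

$$
|g(t,t)|\le\epsilon,\qquad\partial_sg(t,t)\ge\mu\,\frac{\|a\|_2^2}{\|a\|_1}\ge\mu .
$$

Apply the mean value theorem to $t\mapsto g(t,t)$. It gives a $b$ in this interval with

$$
|\partial_sg(b,b)+\partial_tg(b,b)|\le12\epsilon/\beta .
$$

Lemma 5 bounds $b\,|\partial_tg(b,b)|$, and $b\ge\beta/6$. Consequently,

$$
\mu\beta\le\epsilon\Big(12+\frac{72\,r\,6^r}{\kappa\,e^{\beta/6}}\Big).
$$

Finally,

$$
e^{\beta/6}\ge\Big(1+\frac{\beta}{48r}\Big)^{8r}\ge\Big(\frac{\beta+r}{48r}\Big)^{8r},
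$$

so $\kappa e^{\beta/6}\ge(c_0\beta/48r)^{8r}$. For a small enough absolute constant $c$, we obtain

$$
\mu\beta\le\epsilon\Big(12+\Big(\frac r{c\beta}\Big)^{8r}\Big),
$$

which implies (5). ∎

## Appendix C: Truncated score matching with Majorana directions

This appendix proves Theorem 3.

### 1. The loss and its range

Take $F_k=\gamma_k$, and let $E_d(x)=\sum_{j=0}^d(-2x)^j/j!$. By (B1), the truncated score is

$$
D_k^{(d)}=\gamma(Me_k),\qquad M=1-E_d(A_\theta).
$$

It involves only the $\gamma_l$ with $|l-k|\le d$, and the couplings between them. The terms of the loss that depend on $\theta_i$ are therefore bilinear in the $\gamma_l$ with $i+1-2d\le l\le i+2d$. These bilinears and their couplings lie within $2d+1$ consecutive sites, which gives the stated range.

For data $\rho_{\theta^*}$, write $A_*=A_{\theta^*}$ and $W=1+\tanh A_*$. Equations (1) and (B1) give

$$
\mathcal L_d=\operatorname{tr}(WM^2)-4\operatorname{tr}(M\tanh A_*).
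$$

Since $W(1-e^{-2A_*})=2\tanh A_*$, completing the square yields

$$
\mathcal L_d(\theta;\rho_{\theta^*})=\operatorname{tr}\Big[W\big(E_d(A_\theta)-e^{-2A_*}\big)^2\Big]+\text{const}. \tag{C1}
$$

### 2. Gradient and curvature

We have $\|A_*\|\le2\beta$, so $e^{-4\beta}\le W\le2$. Put $\xi_j=e^{4\beta}(4\beta)^j/j!$. Taylor's theorem gives

$$
|E_{j-1}(x)-e^{-2x}|\le\xi_j\qquad\text{for }|x|\le2\beta .
$$

For $\beta\ge1$ and $d\ge C\beta$, with $C$ large, we have $\xi_{d+1}\le\xi_d\le e^{-16\beta}/16$. The residual $\Delta=E_d(A_*)-e^{-2A_*}$ commutes with $W$ and has norm at most $\xi_{d+1}$.

For a direction $u$ in parameter space, let $V=A_u$. Let $\dot E$ and $\ddot E$ be the first two derivatives of $E_d(A_*+sV)$ at $s=0$. Differentiating term by term gives, in Schatten norms,

$$
\|\dot E\|_1\le2e^{4\beta}\|V\|_1,\qquad\|\ddot E\|_1\le4e^{4\beta}\|V\|_2^2 .
$$

The first derivative of (C1) at $\theta^*$ is $2\operatorname{tr}(W\Delta\dot E)$. A coordinate direction has $\|V\|_1=2$, so

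$$
\epsilon\le16\,e^{4\beta}\,\xi_{d+1}.
$$

On $[-2\beta,2\beta]$, we have $|E_d'|=2|E_{d-1}|\ge e^{-4\beta}$. In an eigenbasis of $A_*$, the entries of $\dot E$ are those of $V$ multiplied by divided differences of $E_d$. Hence $\|\dot E\|_2\ge e^{-4\beta}\|V\|_2$. The second derivative of (C1) at $\theta^*$ is then

$$
2\operatorname{tr}(W\dot E^2)+2\operatorname{tr}(W\Delta\ddot E)
\ge\big(2e^{-12\beta}-16e^{4\beta}\xi_{d+1}\big)\|V\|_2^2
\ge e^{-12\beta}\|V\|_2^2 .
$$

Since $\|V\|_2^2=2\|u\|_2^2$, this gives $\mu\ge2e^{-12\beta}$. Combining the two bounds,

$$
\frac\epsilon\mu\le8\,e^{20\beta}\,\frac{(4\beta)^{d+1}}{(d+1)!}\le\beta\Big(\frac{C\beta}d\Big)^d,
$$

where the last step uses $d\ge\beta\ge1$ and a large enough $C$. ∎
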